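# ESTIMATING THE COVARIANCE FUNCTION OF A FUNCTIONAL RANDOM WALK FROM ONE POINT PER PERIOD

Claude

*Autonomous unpublished manuscript*

Financial curves are often modeled as random walks, yet quoted at a few points that change every period. Such data cannot be differenced. This paper estimates the covariance function of the increments directly from the levels. The increments are i.i.d. with mean zero, and their coefficients in a known, uniformly bounded orthonormal basis have $L_4$ norms at most $\rho_1\ge\rho_2\ge\cdots$. The initial curve is no larger than a sum of $n$ increments. Each of $n$ levels is observed at $m$ independent uniform points, exactly or with errors of bounded variance. For every $m\ge1$, the minimax squared Hilbert–Schmidt risk has exact order

$$\frac1n+\frac1{nm}\Big(\sum_{j\le nm}\rho_j\Big)^2+\sum_{j>nm}\rho_j^2 .$$

Hence one point per period gives the parametric rate if and only if $\sum_j\rho_j<\infty$. Suppose instead that the coefficient scales are unknown, but summable and negligible beyond $p$ terms, and that kurtosis is bounded. Then the squared error of a data driven estimator is $O_p(1/n+\ln(pn)/(nm))$. Under summability, a Box–Pierce test of the random walk hypothesis is derived that needs two points per period.

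## 1. INTRODUCTION

This paper studies how to estimate the covariance function of the changes in a curve when no change is ever observed. There are four contributions: (1) an explicit estimator computed from scattered observations of the levels; (2) matching upper and lower bounds for its risk, for every number of points per period; (3) a data driven version whose rate depends on the number of basis functions only through its logarithm; (4) a Box–Pierce statistic for the unobserved increments. Points (1)–(3) concern i.i.d. increments. Points (3) and (4) also need a summability restriction. Throughout, the observation points are independent and have a known law.

The question comes from Sancetta (2015), who estimates the covariance function of stationary curves observed at random points. His motivating examples include yield curves, whose quoted maturities change daily, and volatility smiles, whose liquid strikes do the same. His application tests whether the Eurodollar curve is a random walk, using first differences of curves that had already been smoothed.

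For sparse data, this sampling scheme and this application are at odds. To observe the increment $P_r(s)-P_{r-1}(s)$ of a curve $P_r$, one needs the same $s$ in two consecutive periods. Under a continuous random design, no point is ever visited twice. Nor can a curve be reconstructed from its own two or three quotes. What can be learned about the increments from the levels?

One might expect very little, since the variance of a level grows with time. In fact, the levels can be more informative than the increments. If Gaussian increments are observed at one point each, only the diagonal of their covariance function is identified. If they are observed with Gaussian errors at any fixed number of points, the parametric rate is unattainable over the infinite dimensional classes studied here. Yet one noisy observation of each *level* gives the parametric rate for the whole covariance function, under summability. This includes all Gaussian increments on $[0,1]$ with a twice continuously differentiable covariance function.

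The following heuristic explains the rate. A component with small increments, of size $\rho_j$, is hard to see in one period, but it accumulates. Suppose its path is measured over $\ell_j$ long blocks of time. Its covariances with the leading components are then estimated with squared error about $\rho_j^2/\ell_j$. With $N$ observations, one can afford $\sum_j\ell_j\asymp N$. The best allocation is $\ell_j\propto\rho_j$, and the total error is $(\sum_j\rho_j)^2/N$. The upper bound below shows that all components can be measured in this way simultaneously, although every observation mixes them. The lower bound shows that every design chosen independently of the curves faces the same budget.

Most of the literature on sparse functional data concerns independent curves (e.g., Hall, Müller, and Wang, 2006; Cai and Yuan, 2010; Zhang and Wang, 2016) or stationary ones (Sancetta, 2015; Rubín and Panaretos, 2020). For noisy independent curves and a class of smoothness $s$, Yan and Yao (2026) obtain the minimax rate $n^{-1}+(nm^2)^{-s/(s+1)}$. This is parametric only if $m$ grows polynomially with $n$.

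Work on integrated curves uses curves that can be recovered period by period (e.g., Chang, Kim, and Park, 2016). In particular, the central limit theory of Benth, Schroers, and Veraart (2024) for realized covariation in Hilbert space calls for data that are dense in space.

In finite dimensions, asynchronous and noisy observations of an integrated process are well understood (Hayashi and Yoshida, 2005; Christensen, Kinnebrock, and Podolskij, 2010; Bibinger, Hautsch, Malec, and Reiß, 2014). There, each coordinate is observed many times, whereas here each point is observed at most once. I am not aware of earlier minimax results for the present problem.

Several ingredients are borrowed. The filter is the least mean squares recursion. The role of the square root of the increment covariance in tracking a finite dimensional random walk is classical (e.g., Ljung and Gunnarsson, 1990), and the same square root appears in the efficiency bound of Bibinger et al. (2014). The bias correction is the difference estimator of survey sampling (Cassel, Särndal, and Wretman, 1976). The block contrasts are a form of pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter, 2009).

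The rest of this section states and discusses the conditions. Section 2 defines the estimators. Section 3 gives their rates, the lower bounds, and the test. Proofs are in the Appendix.

### 1.1. The Model and Background Material

Let $\mathcal T=[0,1]^K$. All random curves are jointly measurable with square integrable paths. The levels and the observations are

$$P_r=P_0+X_1+\dots+X_r,\qquad Y_{rk}=P_r(S_{rk})+\eta_{rk},\qquad 1\le r\le n,\quad 1\le k\le m. \tag{1}$$

The data are the pairs $(S_{rk},Y_{rk})$.

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L_2(\mathcal T)$, and write $x_{rj}=\int X_re_j$ and $\theta_{rj}=\int P_re_j$. The target is

$$C_0(s,t)=\mathbb EX_1(s)X_1(t)=\sum_{j,k}f_{jk}e_j(s)e_k(t),\qquad f_{jk}=\mathbb Ex_{1j}x_{1k}.$$

The $L_2$ norm of a function is $|\cdot|_2$. On $\mathcal T^2$ this is the Hilbert–Schmidt norm. For a random variable, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

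#### 1.1.1. The Conditions

Unless stated otherwise, $\lesssim$ denotes inequality up to a constant that depends only on the bound $B$ below.

**Condition 1.** *The increments $X_r$ are i.i.d., have mean zero, and are independent of $P_0$.*

**Condition 2.** *The basis satisfies $\sup_{j,s}|e_j(s)|\le B$. Moreover, $\|x_{1j}\|_4\le\rho_j$ for all $j$, where $\sum_j\rho_j^2\le1$.*

**Condition 3.** *The $S_{rk}$ are i.i.d. uniform on $\mathcal T$. The $\eta_{rk}$ are i.i.d. with mean zero and variance $\tau^2\in[0,1]$. The points, the errors, and the curves are mutually independent.*

**Condition 4.** *For all $j$, $\|\theta_{0j}\|_4\le\sqrt n\,\rho_j$.*

Let $\mathcal P(\rho)$ be the set of laws of the curves that satisfy Conditions 1, 2, and 4.

#### 1.1.2. Discussion of the Conditions

Condition 1 is the random walk hypothesis. Section 3.1 shows how to test it.

In Condition 2, the $e_j$ need not be eigenfunctions, and the coefficients may be arbitrarily dependent across $j$. The real trigonometric basis consists of $1$, $\sqrt2\cos(2\pi\omega\cdot s)$, and $\sqrt2\sin(2\pi\omega\cdot s)$, so it has $B=\sqrt2$ for every $K$. The bounds on $\sum_j\rho_j^2$ and $\tau^2$ only fix the scale.

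Condition 3 allows exact observations. The uniform law can be replaced by any known law with a bounded orthonormal basis, if the norms are taken under that law. Unknown or serially dependent designs are not covered by the upper bounds. Condition 4 allows the walk to have run for $n$ periods before sampling starts.

The restriction $\sum_j\rho_j\le a$ will be central. It implies $\sum_{j,k}|f_{jk}|\le a^2$, so $C_0$ lies in the class $\mathcal L(a^2)$ of Sancetta (2015). The converse fails, as the first example shows.

**Example 1.** Let $X_r$ be Brownian motion on $[0,1]$, and let $e_j(s)=\sqrt2\sin((j-\frac12)\pi s)$. Condition 2 holds with $\rho_j=3^{1/4}/((j-\frac12)\pi)$. The $f_{jk}$ are absolutely summable, but the $\rho_j$ just fail to be.

**Example 2.** Let $C_0$ be twice continuously differentiable on $[0,1]^2$. Take $e_1=1$ and $e_{j+1}(s)=\sqrt2\cos(\pi js)$. Integration by parts and Mercer's theorem, applied to $\partial_s\partial_tC_0$, give

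$$\sum_{j\ge1}(\pi j)^2f_{j+1,j+1}=\int_0^1(\partial_s\partial_tC_0)(s,s)\,ds<\infty .$$

If the coefficients have bounded kurtosis, as Gaussian ones do, one can therefore choose $\rho$ with $\sum_jj^2\rho_j^2<\infty$. In particular, $\sum_j\rho_j<\infty$.

## 2. ESTIMATION

Take $n\ge16$ to be a power of two. For other $n$, discarding the last periods changes only the constants in the rates.

An *allocation* is a sequence $\ell=(\ell_j)$ such that

$$\ell_j\in\{0,1,2,4,\dots,n/8\},\qquad \sum_j\ell_j\le\frac{nm}{2B^2}. \tag{2}$$

Given an allocation, set $\gamma_j=\ell_j/n$. The estimator has two steps.

**Step 1.** Start from $\hat\theta_{1j}=\hat\theta_{2j}=0$. For $r=1,\dots,n$, compute

$$\varepsilon_{rk}=Y_{rk}-\sum_j\hat\theta_{rj}e_j(S_{rk}),\qquad \tilde\theta_{rj}=\hat\theta_{rj}+\frac1m\sum_{k=1}^m\varepsilon_{rk}e_j(S_{rk}), \tag{3}$$

$$\hat\theta_{r+2,j}=(1-\gamma_j)\hat\theta_{rj}+\gamma_j\tilde\theta_{rj}. \tag{4}$$

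Given the curves, $\tilde\theta_{rj}$ is unbiased for $\theta_{rj}$ whatever the forecast $\hat\theta_r$. The forecast serves to reduce its variance, which would otherwise grow like $r/m$. The recursion advances by two periods, so the odd and the even periods form two separate filters.

**Step 2.** Fix $(j,k)$ and let $q=\min\{\ell_j,\ell_k\}$. If $q=0$, put $\hat f_{jk}=0$. Otherwise let $h=n/(8q)$, and cut the periods in $(n/2,n]$ into $q$ blocks of length $4h$. For the block $b=(t,t+4h]$, define

$$A_{bj}=\frac1h\sum_{i=1}^h\big(\tilde\theta_{t+2h+2i-1,j}-\tilde\theta_{t+2i-1,j}\big),\qquad A'_{bk}=\frac1h\sum_{i=1}^h\big(\tilde\theta_{t+2h+2i,k}-\tilde\theta_{t+2i,k}\big). \tag{5}$$

With $c_h=(4h^2-1)/(3h)$, put

$$\hat f_{jk}=\frac1{qc_h}\sum_bA_{bj}A'_{bk},\qquad \hat C_\ell(s,t)=\sum_{j,k}\hat f_{jk}e_j(s)e_k(t).$$

The two contrasts in (5) come from different filters. This makes $\hat f_{jk}$ exactly unbiased when $q\ge1$, and $\tau^2$ need not be estimated. One may symmetrize $\hat C_\ell$ and delete its negative eigenvalues. That is a projection onto a closed convex set containing $C_0$, so it cannot increase the error.

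### 2.1. A Data Driven Allocation

When $K$ is large, one may not know which basis functions matter. The allocation can then be learned along the way.

Choose a number $p$ of candidate basis functions, and let $L=\lceil\ln(pn^2)\rceil$. Divide time into epochs $(\nu,2\nu]$, for $\nu=8,16,\dots,n/2$. Treat each epoch as a sample of length $\nu$ with initial curve $P_\nu$. The first epoch uses the zero allocation. In each epoch except the last, do the following.

1. Run Step 1 on the odd periods. For even $r$, compute $\varepsilon^\circ_{rk}=Y_{rk}-\sum_j\hat\theta_{r-1,j}e_j(S_{rk})$.

2. For each $q\in\{1,2,4,\dots,\nu/8\}$, cut the second half of the epoch into $q$ blocks. In each block, set to zero the $3L$ residuals $\varepsilon^\circ_{rk}$ of largest absolute value, or all of them if there are fewer. Compute $A'_{bj}$ as in (5), with $\hat\theta_{r-1,j}+m^{-1}\sum_k\varepsilon^\circ_{rk}e_j(S_{rk})$ in place of $\tilde\theta_{rj}$. Put
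$$\hat t_j(q)=\Big(\frac8\nu\sum_b(A'_{bj})^2\Big)^{1/2},\qquad j\le p .$$

3. Let $\ell_j(\lambda)$ be the largest $q$ with $\hat t_j(q)>\lambda q$. Set it to zero if there is no such $q$, or if $j>p$. The next epoch uses $\ell(\hat\lambda)$, where $\hat\lambda$ is the smallest $\lambda\ge0$ such that $\sum_j\ell_j(\lambda)\le\nu m/(B^2L)$.

In the last epoch, run Steps 1 and 2. Call the result $\tilde C$. Its only inputs are the data, the basis, and $p$.

## 3. CONSISTENCY

The first result bounds the risk of any allocation.

**PROPOSITION 1.** *Under Conditions 1–3, for every allocation $\ell$,*

$$\mathbb E|\hat C_\ell-C_0|_2^2\lesssim R+\frac{R^2}{nm}\sum_j\ell_j^2,\qquad\text{where}\quad R=\frac1n+\sum_j\frac{\rho_j^2+\|\theta_{0j}\|_4^2/n}{1+\ell_j}. \tag{6}$$

By (2), the bound is at most a multiple of $R+nR^2$. In Example 2, let $\ell_j$ be the largest value in (2) not exceeding $n/(8j^2)$. Under Condition 4, $R\lesssim(1+\sum_jj^2\rho_j^2)/n$. Thus this one allocation gives risk $O(1/n)$ throughout Example 2, even when $m=1$.

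For nonincreasing $\rho$, define

$$\Psi(N)=\frac1N\Big(\sum_{j\le N}\rho_j\Big)^2+\sum_{j>N}\rho_j^2,\qquad R^*_{n,m}=\frac1n+\Psi(nm).$$

**THEOREM 1.** *Suppose Conditions 1–4 hold and $\rho$ is nonincreasing. Let $\ell_j$ be the largest element of $\{0,1,2,4,\dots,n/8\}$ not exceeding $\rho_j(nm/R^*_{n,m})^{1/2}/(4B^2)$. Then $\ell$ is an allocation and, for every $m\ge1$,*

$$\mathbb E|\hat C_\ell-C_0|_2^2\lesssim R^*_{n,m}.$$

No estimator does better, even with exact observations at freely chosen points.

**THEOREM 2.** *Let $\rho$ be nonincreasing, with $\rho_1>0$ and $\sum_j\rho_j^2\le1$. There is an absolute constant $c>0$ for which the following hold.*

*(i) For the data (1), under Condition 3 with any given error law,*

$$\inf_{\hat C}\sup_{\mathcal P(\rho)}\mathbb E|\hat C-C_0|_2^2\ge c\rho_1^4R^*_{n,m}.$$

*The same bound holds for any $nm$ evaluations of levels or increments, at periods and points chosen independently of the curves.*

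*(ii) Suppose one instead observes $S_{rk}$ and $X_r(S_{rk})+\eta_{rk}$, under Condition 3 with Gaussian errors and $\tau>0$. Then*

$$\inf_{\hat C}\sup_{\mathcal P(\rho)}\mathbb E|\hat C-C_0|_2^2\ge c\rho_1^2\sum_{j\ge2}\min\Big\{\rho_j^2,\frac{\tau^2}{nm}\Big\}.$$

**COROLLARY 1.** *Fix $\rho$ as in Theorem 2, and suppose Condition 3 holds. The minimax risk over $\mathcal P(\rho)$ from the data (1) has exact order $R^*_{n,m}$, uniformly in $m\ge1$ and $\tau\in[0,1]$. It tends to zero as $n\to\infty$. For fixed $m$, it is $O(1/n)$ if and only if $\sum_j\rho_j<\infty$.*

Compare this with Theorem 2(ii). For fixed $m$, $n$ times that lower bound diverges whenever infinitely many $\rho_j$ are positive. For $\rho_j\asymp j^{-\beta}$, the two sampling schemes compare as follows.

| Decay | Levels: minimax rate | Noisy increments: lower bound |
|---|---|---|
| $1/2<\beta<1$ | $n^{-1}+(nm)^{-(2\beta-1)}$ | $(nm)^{-(2\beta-1)/(2\beta)}$ |
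| $\beta=1$ | $n^{-1}+\ln^2(nm)/(nm)$ | $(nm)^{-1/2}$ |
| $\beta>1$ | $n^{-1}$ | $(nm)^{-(2\beta-1)/(2\beta)}$ |

The middle row is the class generated by Example 1. From the levels, the parametric rate is attained exactly when $m\gtrsim\ln^2n$. From noisy increments, it requires $m\gtrsim n$. The order $\ln^2N/N$ is also familiar as the squared error of the best $N$-term linear approximation of the Brownian sheet (Papageorgiou and Wasilkowski, 1990).

The next result needs neither the values nor the ordering of the $\rho_j$.

**Condition 5.** *For constants $a$ and $\kappa$, $\sum_j\rho_j\le a$ and $\rho_j^2\le\kappa f_{jj}$ for all $j$. Moreover, $\sum_{j>p}\rho_j^2\le1/n$.*

With $\rho_j=\|x_{1j}\|_4$, the second inequality is a bound on kurtosis.

**THEOREM 3.** *Under Conditions 1–5, as $n\to\infty$,*

$$|\tilde C-C_0|_2^2=O_p\Big(\frac1n+\frac{\ln(pn)}{nm}\Big).$$

*For given $a$, $\kappa$, and $B$, this is uniform in $m$, $p$, $K$, and the law of the data.*

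With polynomially many frequencies in each coordinate and fixed $m$, the rate is $K\ln n/n$. This is the square of the rate in Theorem 1 of Sancetta (2015). That theorem concerns direct sampling of stationary curves, allows mixing, and requires summability only of the $f_{jk}$.

The improvement is not simply due to the stronger summability restriction. Take $\rho_1=1/2$, followed by $M=\lceil\sqrt n\rceil$ terms equal to $1/(2M)$, and let $p>M$. The laws used to prove Theorem 2(ii) then satisfy Condition 5 with $a=1$ and $\kappa=4$. Yet for fixed $m$, their risk from noisy increments is at least of order $n^{-1/2}$.

By Theorem 2(i), the rate in Theorem 3 is optimal up to the logarithm. Whether the logarithm is necessary is not settled here.

### 3.1. Application: A Box–Pierce Test without Differencing

Suppose $m\ge2$. Fix gains $\gamma_j>0$, and run two filters from $\hat\theta_1=0$. Filter $k\in\{1,2\}$ uses only the observations $(S_{rk},Y_{rk})$. It computes (3) with $m=1$ and updates every period:

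$$\hat\theta^{(k)}_{r+1,j}=(1-\gamma_j)\hat\theta^{(k)}_{rj}+\gamma_j\tilde\theta^{(k)}_{rj}.$$

Its forecast at $s$ is the finite sum $\sum_{i<r}\varepsilon_{ik}G(s,S_{ik})$, where $G(s,t)=\sum_j\gamma_je_j(s)e_j(t)$.

Let $D^{(k)}_{rj}=\tilde\theta^{(k)}_{rj}-\tilde\theta^{(k)}_{r-1,j}$. For fixed integers $J$ and $Q$, define the $JQ$ dimensional vector

$$W_r=\big(D^{(1)}_{rj}D^{(2)}_{r-h,j}\big)_{1\le j\le J,\ 1\le h\le Q}.$$

With sums over $Q+3\le r\le n$, put

$$\bar W=\frac1n\sum_rW_r,\qquad \hat\Omega=\frac1n\sum_r\big(W_rW_r^\top+W_rW_{r-1}^\top+W_{r-1}W_r^\top\big).$$

Let $\hat\Omega_+$ be $\hat\Omega$ with its eigenvalues below $1/n$ raised to $1/n$.

**Condition 6.** *The law of the curves and errors does not depend on $n$. The sequence $(X_r)$ is stationary, ergodic, mean zero, and independent of $P_0$. For all $j$ and all finitely supported real sequences $(c_r)$,*

$$\Big\|\sum_rc_rx_{rj}\Big\|_4\le2\rho_j\Big(\sum_rc_r^2\Big)^{1/2}. \tag{7}$$

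*Moreover, $\sum_j\|\theta_{0j}\|_4^2<\infty$, $B^2\sum_j\gamma_j\le1/2$, and $\sum_j\rho_j^2/\gamma_j<\infty$.*

For i.i.d. increments, (7) follows from Condition 2 by expanding the fourth power. Suitable gains exist exactly when $\sum_j\rho_j<\infty$. In Example 2, $\gamma_j=1/(8j^2)$ will do.

**THEOREM 4.** *Suppose Conditions 2, 3, and 6 hold, and $m\ge2$.*

*(i) If the $X_r$ are i.i.d. and $(f_{jk})_{j,k\le J}$ is nonsingular, then $n\bar W^\top\hat\Omega_+^{-1}\bar W\to\chi^2_{(JQ)}$ in distribution.*

*(ii) If $\mathbb Ex_{rj}x_{r-h,j}\ne0$ for some $j\le J$ and $1\le h\le Q$, then the statistic diverges in probability.*

The test of Gabrys and Kokoszka (2007) would require the increments to be fully observed. That of Sancetta (2015) would require them at $m\to\infty$ points. Both use estimated principal components, whereas the directions here are fixed in advance.

## APPENDIX: PROOFS

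Let $\mathcal X$ be the sigma algebra generated by all the curves, and write $\mathbb E_{\mathcal X}$ for expectation given $\mathcal X$. Recall that (7) holds under Conditions 1 and 2.

### A.1. Proof of Proposition 1

Assume $R<\infty$. Define

$$d_{rj}=\theta_{rj}-\hat\theta_{rj},\qquad u_{rj}=\tilde\theta_{rj}-\theta_{rj},\qquad v_r=\tau^2+\mathbb E_{\mathcal X}\sum_jd_{rj}^2 .$$

Condition on $\mathcal X$ and on the data before period $r$. The variables $\varepsilon_{rk}e_j(S_{rk})$, $k\le m$, are then i.i.d. with mean $d_{rj}$. By Parseval's identity, their second moment is at most $B^2(\tau^2+\sum_id_{ri}^2)$. Hence, given $\mathcal X$, $(u_{rj})_r$ is a martingale difference sequence, and

$$\mathbb E_{\mathcal X}u_{rj}^2\le B^2v_r/m. \tag{8}$$

Also, given $\mathcal X$, the $u_{rj}$ with $r$ odd are independent of those with $r$ even.

**LEMMA 1.** *Under Conditions 1–3, $\|v_r\|_2\lesssim nR$ for $n/2<r\le n$.*

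**Proof.** Let $\omega_{rj}=(1-\gamma_j)^{\lfloor(r-1)/2\rfloor}$. Solving (4) gives

$$d_{rj}=\mu_{rj}-\sum_{1\le h<r/2}\gamma_j(1-\gamma_j)^{h-1}u_{r-2h,j},\qquad \mu_{rj}=\omega_{rj}\theta_{0j}+\sum_{i=1}^r\omega_{r-i+1,j}x_{ij}.$$

Put $w_r=\|v_r\|_2$ and $a_r=\tau^2+\sum_j\|\mu_{rj}\|_4^2$. Conditional orthogonality, (8), and Minkowski's inequality yield

$$w_r\le a_r+\sum_{1\le h<r/2}g_hw_{r-2h},\qquad g_h=\frac{B^2}m\sum_j\gamma_j^2(1-\gamma_j)^{2h-2}. \tag{9}$$

By (2), $B^2\sum_j\gamma_j/m\le1/2$. Therefore $\sum_hg_h\le1/2$. Since $h\gamma(1-\gamma)^{h-1}\le1$, we also have $hg_h\le1/2$.

The sequence $\omega_{rj}$ is nonincreasing in $r$. For $r\le n$, it follows that

$$r\omega_{rj}\le\sum_{i\le n}\omega_{ij}\le\min\{n,2/\gamma_j\}\le\frac{4n}{1+\ell_j}.$$

By (7), $\|\mu_{rj}\|_4^2\lesssim\omega_{rj}\|\theta_{0j}\|_4^2+n\rho_j^2/(1+\ell_j)$. Consequently, both $\sum_{r\le n}a_r$ and $\max_{r\le n}ra_r$ are $\lesssim n^2R$.

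Summing (9) gives $\sum_{r\le n}w_r\le2\sum_{r\le n}a_r$. Next, multiply (9) by $r$, and write $r=(r-2h)+2h$ inside the sum. This gives

$$rw_r\le ra_r+\frac12\max_{i\le n}iw_i+\sum_{i\le n}w_i .$$

Thus $\max_{r\le n}rw_r\lesssim n^2R$. ∎

Now fix $(j,k)$ with $q\ge1$. Write $A_{bj}=\alpha_{bj}+U_{bj}$ and $A'_{bk}=\alpha'_{bk}+U'_{bk}$. Here $\alpha,\alpha'$ are the contrasts (5) of $\theta$, and $U,U'$ are those of $u$.

Each of $\alpha_{bj},\alpha'_{bk}$ is an average of sums of $2h$ consecutive increments inside block $b$. The pairs are therefore i.i.d. across blocks, with $\|\alpha_{bj}\|_4^2\lesssim h\rho_j^2$ and $\|\alpha'_{bk}\|_4^2\lesssim h\rho_k^2$. Counting common increments gives

$$\mathbb E\alpha_{bj}\alpha'_{bk}=\frac{f_{jk}}{h^2}\sum_{i,i'=1}^h\big(2h-|2i-2i'-1|\big)=c_hf_{jk}.$$

Given $\mathcal X$, the $U_{bj}$ are centered and uncorrelated across blocks. The same holds for the $U'_{bk}$, and the two families are conditionally independent. By (8) and Lemma 1,

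$$\|\mathbb E_{\mathcal X}U_{bj}^2\|_2+\|\mathbb E_{\mathcal X}(U'_{bk})^2\|_2\lesssim\frac{nR}{hm}.$$

Decompose

$$qc_h(\hat f_{jk}-f_{jk})=\sum_b(\alpha_{bj}\alpha'_{bk}-c_hf_{jk})+\sum_b\alpha_{bj}U'_{bk}+\sum_bU_{bj}\alpha'_{bk}+\sum_bU_{bj}U'_{bk}.$$

Each of the four sums has centered, orthogonal terms. Bound their second moments by conditioning on $\mathcal X$ and then applying the Cauchy–Schwarz inequality. Since $c_h\ge h$,

$$\mathbb E(\hat f_{jk}-f_{jk})^2\lesssim\frac1q\Big(\rho_j^2+\frac{nR}{mh^2}\Big)\Big(\rho_k^2+\frac{nR}{mh^2}\Big).$$

Substitute $h=n/(8q)$ and put $\delta=R/(nm)$. Then

$$\mathbb E(\hat f_{jk}-f_{jk})^2\lesssim\frac{\rho_j^2\rho_k^2}{1+q}+\delta q(\rho_j^2+\rho_k^2)+\delta^2q^3 .$$

This also holds when $q=0$, because $|f_{jk}|\le\rho_j\rho_k$. Finally,

$$\frac1{1+q}\le\frac1{1+\ell_j}+\frac1{1+\ell_k},\qquad q(\rho_j^2+\rho_k^2)\le\ell_k\rho_j^2+\ell_j\rho_k^2,\qquad q^3\le\ell_j^2\ell_k.$$

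Summing over $(j,k)$, with $\sum_j\rho_j^2\le1$ and $\sum_j\ell_j\le nm$, proves (6). ∎

### A.2. Proof of Theorem 1

Write $N=nm$, $R^*=R^*_{n,m}$, and $\epsilon=4B^2(R^*/N)^{1/2}$. Then $\ell_j\le\rho_j/\epsilon$. Since $\ell_j$ is an integer, also $\ell_j\le\rho_j^2/\epsilon^2$. Using $B\ge1$,

$$\sum_j\ell_j\le\frac1\epsilon\sum_{j\le N}\rho_j+\frac1{\epsilon^2}\sum_{j>N}\rho_j^2\le\frac{(NR^*)^{1/2}}\epsilon+\frac{R^*}{\epsilon^2}\le\frac N{2B^2}.$$

So (2) holds. Moreover, $1+\ell_j\ge\min\{n/8,\rho_j/(2\epsilon)\}$. By Condition 4,

$$R\lesssim\frac1n+\epsilon\sum_{j\le N}\rho_j+\sum_{j>N}\rho_j^2\lesssim R^*.$$

Finally, $\sum_j\ell_j^2\le\epsilon^{-2}\le N/R^*$. Proposition 1 gives the result.

If the original sample length is not a power of two, use $\Psi(N')\le4\Psi(N)$ for $N/2\le N'\le N$. This follows from the monotonicity of $\rho$. ∎

### A.3. Proof of Theorem 2 and Corollary 1

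We use the van Trees inequality (Gill and Levit, 1995) in the following form. Give a real parameter the prior density $\sigma^{-1}\cos^2(\pi\phi/(2\sigma))$ on $[-\sigma,\sigma]$. If the model is regular with constant Fisher information $I$, every estimator has Bayes quadratic risk at least $(I+\pi^2/\sigma^2)^{-1}$. All models to which we apply it are Gaussian shifts, given observed covariates.

Let $N=nm$ and $\sigma_j=\rho_j/2$. Fix a finite $J$ with $\rho_J>0$. Take $P_0=0$ and

$$x_{r1}=\sigma_1\xi_r,\qquad x_{rj}=\phi_j\xi_r+\sigma_j\zeta_{rj}\quad(2\le j\le J),\qquad x_{rj}=0\quad(j>J).$$

Here the $\xi_r,\zeta_{rj}$ are independent standard normal variables, and $|\phi_j|\le\sigma_j$. Since $\|x_{rj}\|_4\le3^{1/4}\rho_j/\sqrt2\le\rho_j$, these laws belong to $\mathcal P(\rho)$.

We have $f_{1j}=\sigma_1\phi_j$ for $j\ge2$. Any $\hat C$ therefore defines estimators $\hat\phi_j$ such that

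$$|\hat C-C_0|_2^2\ge\sigma_1^2\sum_{j=2}^J(\hat\phi_j-\phi_j)^2. \tag{10}$$

Give the $\phi_j$ independent priors as above, with $\sigma=\sigma_j$.

**Part (i).** It suffices to consider exact observations, since the statistician can add independent errors. Condition on the design, and reveal $\xi=(\xi_1,\dots,\xi_n)^\top$.

The $N$ observations are linear in the increments. After the known contribution of $j=1$ is subtracted, they form the vector

$$\sum_{j=2}^JH_j(\phi_j\xi+\sigma_j\zeta_j),$$

where $\zeta_j=(\zeta_{1j},\dots,\zeta_{nj})^\top$ and the $H_j$ are known $N\times n$ matrices. For the data (1), the entry of $H_j$ in row $(r,k)$ and column $i$ is $e_j(S_{rk})1\{i\le r\}$. The form of these matrices plays no further role.

Given $\xi$, this vector is Gaussian with covariance $\Sigma=\sum_{j=2}^J\sigma_j^2H_jH_j^\top$, and its mean lies in the range of $\Sigma$. Let $\Sigma^+$ be the Moore–Penrose inverse. The Fisher information for $\phi_j$ is

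$$I_j=\mathbb E\,\xi^\top H_j^\top\Sigma^+H_j\xi=\operatorname{tr}(\Sigma^+H_jH_j^\top).$$

Thus the numbers $\bar\ell_j=\sigma_j^2I_j$ obey the budget

$$\sum_{j=2}^J\bar\ell_j=\operatorname{tr}(\Sigma^+\Sigma)\le N. \tag{11}$$

Apply the van Trees inequality to each $\phi_j$, given the others. By (10), the Bayes risk is at least $\rho_1^2T/16$, where

$$T=\sum_{j=2}^J\frac{\rho_j^2}{\bar\ell_j+\pi^2}.$$

By the Cauchy–Schwarz inequality and (11),

$$T\ge\frac1{(1+\pi^2)N}\Big(\sum_{2\le j\le\min\{N,J\}}\rho_j\Big)^2 .$$

Also, (11) shows that at most $N-1$ indices have $\bar\ell_j>1$. Since $\rho$ is nonincreasing,

$$T\ge\frac1{1+\pi^2}\sum_{N<j\le J}\rho_j^2 .$$

Neither bound depends on the design. We may therefore average over the design and take the supremum over $J$.

It remains to account for $1/n$ and for the term $\rho_1^2/N\le1/n$. Let only $x_{r1}$ be nonzero, and let it be normal with variance either $\sigma_1^2$ or $\sigma_1^2(1+n^{-1/2})$. Both laws are in $\mathcal P(\rho)$. Even with full observation, their Kullback–Leibler divergence is at most $1/4$. The two point bound gives a risk of at least $c\rho_1^4/n$. Combining the three bounds, and using $\rho_1\le1$, proves (i).

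**Part (ii).** Use the first family again, and reveal both $\xi$ and $\zeta$. The Fisher information for $\phi_j$ is now

$$\tau^{-2}\sum_{r,k}\mathbb E\,\xi_r^2e_j(S_{rk})^2=N/\tau^2.$$

The Bayes risk for $\phi_j$ is at least $(N/\tau^2+4\pi^2/\rho_j^2)^{-1}$. Insert this in (10), and take the supremum over $J$. ∎

For Corollary 1, square summability gives $N^{-1/2}\sum_{j\le N}\rho_j\to0$, so $\Psi(N)\to0$. If $\sum_j\rho_j=a<\infty$, then $\rho_N\le a/N$ and $\Psi(N)\le2a^2/N$. Otherwise $N\Psi(N)\to\infty$. ∎

### A.4. Proof of Theorem 3

The following lemma adapts the usual trimmed mean argument (see Lugosi and Mendelson, 2021) to summands that are not identically distributed. One trimming serves all $j$.

**LEMMA 2.** *Let $(Z_i,g_{i1},\dots,g_{ip})$ be finitely many independent vectors, with $|g_{ij}|\le B$ and $\sum_i\mathbb EZ_i^2\le V$. Let $I$ index the $3L$ largest $|Z_i|$, or all of them if there are fewer. With probability at least $1-3pe^{-L}$,*

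$$\max_{j\le p}\Big|\sum_{i\notin I}Z_ig_{ij}-\sum_i\mathbb EZ_ig_{ij}\Big|\le7B\sqrt{VL}.$$

**Proof.** Assume $V>0$. Put $M=\sqrt{V/L}$ and $\bar Z_i=Z_i1\{|Z_i|\le M\}$.

The number of indices with $|Z_i|>M$ has mean at most $L$. By Chernoff's bound, it reaches $3L$ with probability at most $e^{(e-1)L-3L}\le e^{-L}$. Outside that event, $\sum_{i\notin I}Z_ig_{ij}$ differs from $\sum_i\bar Z_ig_{ij}$ by at most $3LBM$.

Truncation changes the sum of the means by at most $BV/M$. By Bernstein's inequality, $\sum_i\bar Z_ig_{ij}$ is within $B\sqrt{2VL}+\frac43BML$ of its mean, except with probability $2e^{-L}$. Add the three bounds, and take a union over $j$. ∎

In the rest of this proof, constants may depend on $a$, $\kappa$, and $B$. If $\rho_j=0$, then $\theta_{rj}=0$ for all $r$, and we omit $j$ from any expression that divides by $\rho_j$.

Let $\mathcal F_\nu$ be generated by the curves and data up to period $\nu$. Let $\ell^{(\nu)}$ be the allocation used in the epoch $(\nu,2\nu]$, and put

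$$y_\nu=1+\sum_j\frac{\nu\rho_j^2+\theta_{\nu j}^2}{1+\ell_j^{(\nu)}}.$$

Given $\mathcal F_\nu$, Lemma 1 and Proposition 1 apply to this epoch with $R=y_\nu/\nu$. We derive a recursion for $y_\nu$.

*The estimated contrasts.* Define

$$\bar v=\frac1\nu\sum_r\Big(\tau^2+\sum_j(\theta_{rj}-\hat\theta_{r-1,j})^2\Big),$$

where $r$ runs over the even periods in the second half of the epoch. Lemma 1 and $\mathbb E|X_r|_2^2\le1$ give $\mathbb E(\bar v\mid\mathcal F_\nu)\lesssim y_\nu$.

Let $t_j(q)$ be defined like $\hat t_j(q)$, with the true contrasts $\alpha'_{bj}$. Condition on $\mathcal X$, on $\mathcal F_\nu$, and on the odd periods of the epoch. The pairs $(\varepsilon^\circ_{rk},S_{rk})$ are then independent.

Apply Lemma 2 to each block, with $g_{ij}=\pm e_j(S_{rk})$ according to the signs in (5). The error in each contrast is at most $7B\sqrt{LV_b}/(hm)$. Here $h=\nu/(8q)$, and $V_b$ is the sum of the conditional second moments of the residuals in block $b$. Since $\sum_bV_b=m\nu\bar v$, the triangle inequality gives

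$$|\hat t_j(q)-t_j(q)|\le q\Delta\quad\text{for all }j\le p\text{ and all }q,\qquad \Delta=\frac{CB}\nu\sqrt{\frac{L\bar v}m}, \tag{12}$$

with $C$ absolute.

Let $E_\nu\in\mathcal F_\nu$ be the event that (12) holds in every epoch completed by period $\nu$. There are at most $n/8$ blocks over all learning epochs and all $q$. By the choice of $L$, $\Pr(E_{n/2})\ge1-1/n$.

*The true contrasts.* The variable $t_j(q)^2$ is an average of $q$ i.i.d. variables $(\alpha'_{bj})^2/h$. Their mean lies between $f_{jj}$ and $2f_{jj}$, and their second moment is $\lesssim\rho_j^4$. Let $t_j^*=\max_qt_j(q)$. Summing standard deviations over dyadic $q$,

$$\mathbb E(t_j^*)^2\lesssim\rho_j^2\Big(1+\sum_qq^{-1/2}\Big)\lesssim\rho_j^2 .$$

For i.i.d. nonnegative $Z_i$, the lower tail bound of Maurer (2003) states that

$$\Pr\Big(\frac1q\sum_{i\le q}Z_i\le\mathbb EZ_1-z\Big)\le\exp\Big(-\frac{qz^2}{2\mathbb EZ_1^2}\Big).$$

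With $c_0=(2\kappa)^{-1/2}$, it gives $\Pr(t_j(q)<c_0\rho_j)\le e^{-cq}$. Let $M_j$ be the largest $q$ with $t_j(q)<c_0\rho_j$, or $1$ if there is none. Then $\|M_j\|_2\lesssim1$.

*The next allocation.* Work on $E_{2\nu}$, and let $D=\nu m/(B^2L)$. At $\lambda=\Delta+\sum_{j\le p}t_j^*/D$, (12) shows that any positive $\ell_j(\lambda)$ is smaller than $Dt_j^*/\sum_{i\le p}t_i^*$. So this $\lambda$ meets the budget, and

$$\hat\lambda+\Delta\le\lambda^+:=2\Delta+\frac1D\sum_{j\le p}t_j^* .$$

Fix $j\le p$, and let $q=2\max\{M_j,\ell_j^{(2\nu)}\}$. If $q\le\nu/8$, then $q>M_j$ and $q>\ell_j^{(2\nu)}$ imply $c_0\rho_j\le t_j(q)\le\lambda^+q$. In either case, $1/q\le8/\nu+\lambda^+/(c_0\rho_j)$. Since $q\le2M_j(1+\ell_j^{(2\nu)})$,

$$\frac1{1+\ell_j^{(2\nu)}}\lesssim M_j\Big(\frac1\nu+\frac{\lambda^+}{\rho_j}\Big).$$

Put $z_j=2\nu\rho_j^2+\theta_{2\nu,j}^2$. On $E_{2\nu}$, we obtain

$$y_{2\nu}\lesssim\Big(1+\sum_{j>p}z_j+\frac1\nu\sum_{j\le p}z_jM_j\Big)+\lambda^+\sum_{j\le p}\frac{z_jM_j}{\rho_j}. \tag{13}$$

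*The recursion.* Condition 4 and (7) give $\|z_j\|_2\lesssim n\rho_j^2$, so $\mathbb Ez_jM_j\lesssim n\rho_j^2$. By Condition 5, the bracket in (13) has mean $\lesssim n/\nu$, and the last sum has mean $\lesssim n$.

Let $s_\nu=\mathbb E(\sqrt{y_\nu}\,1_{E_\nu})$ and $\Lambda=(1+L/m)^{1/2}$. Conditional Jensen's inequality gives

$$\mathbb E(\lambda^+1_{E_\nu})\lesssim(\Lambda s_\nu+\Lambda^2)/\nu.$$

Take square roots in (13), and apply the Cauchy–Schwarz inequality. Since $E_{2\nu}\subset E_\nu$,

$$s_{2\nu}^2\lesssim\frac n\nu\big(\Lambda s_\nu+\Lambda^2\big).$$

Hence $\bar s_\nu=\nu s_\nu/(n\Lambda)$ satisfies $\bar s_{2\nu}^2\le C(\bar s_\nu+1)$. Also $\bar s_8\lesssim1$, because $\mathbb Ey_8\lesssim n$. By induction, $\bar s_\nu\lesssim1$ for every $\nu$. In particular, $y_{n/2}=O_p(1+L/m)$.

In the last epoch, therefore, $R=O_p(1/n+L/(nm))$. The budget gives $\sum_j\ell_j^2\le n^2m/L$. By Proposition 1, the conditional risk of $\tilde C$ is $\lesssim R(1+nR/L)$, and $nR/L=O_p(1)$. Conditional Markov's inequality completes the proof. ∎

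### A.5. Proof of Theorem 4

Extend the increments, points, and errors to all $r\in\mathbb Z$. The joint sequence is stationary and ergodic, because it combines an ergodic sequence with an independent i.i.d. one. Let $\mathcal F_r$ be generated by $P_0$ and this sequence up to time $r$.

Write $[Z]=\|\mathbb E_{\mathcal X}Z^2\|_2$. Then $[Z]^{1/2}$ is a complete norm that dominates $\|Z\|_2$. Suppose $Z_1$ and $Z_2$ are functions of the curves and of the observations used by filters 1 and 2, respectively. Conditional independence gives

$$\mathbb E(Z_1Z_2)^2\le[Z_1][Z_2]. \tag{14}$$

*A stationary approximation.* For either filter, define $d_{rj}$ and $u_{rj}$ as in A.1. Then

$$d_{r+1,j}=(1-\gamma_j)d_{rj}+x_{r+1,j}-\gamma_ju_{rj}.$$

This recursion involves only the starting error and the later increments, points, and errors. For a solution started at time $t$, conditional orthogonality, (7), and (8) give

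$$[d_{rj}]\le2(1-\gamma_j)^{2(r-t)}[d_{tj}]+\frac{8\rho_j^2}{\gamma_j}+B^2\sum_{h=1}^{r-t}\gamma_j^2(1-\gamma_j)^{2h-2}\Big(\tau^2+\sum_i[d_{r-h,i}]\Big). \tag{15}$$

Consider the actual solution and the solutions started from zero error at any time $t$. Sum (15) over $j$, and use $B^2\sum_j\gamma_j\le1/2$. This bounds $\sum_j[d_{rj}]$ uniformly over $r$ and over these solutions. Substituting back,

$$[d_{rj}]\le k_j:=C\big(\|\theta_{0j}\|_4^2+\rho_j^2/\gamma_j+\gamma_j\big),\qquad \sum_jk_j<\infty .$$

The difference of two such solutions satisfies (15) without the terms in $\rho_j$ and $\tau$. Let $\delta_i$ be the sum over $j$ of its brackets, $i$ periods after the later start. Then

$$\delta_i\le8\sum_jk_j(1-\gamma_j)^{2i}+\sum_{h=1}^ig_h\delta_{i-h},$$

with $g_h$ as in (9) for $m=1$. The first term tends to zero, and $\sum_hg_h\le1/2$. The solution of the corresponding equality is bounded, and its upper limit is at most half of itself. Thus $\delta_i\to0$, uniformly over the pairs of solutions. The corresponding difference of the $u_{rj}$ has bracket at most $B^2\delta_i$.

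Letting $t\to-\infty$ now produces adapted, jointly stationary and ergodic sequences $u^{*(k)}_{rj}$, with $[u^{(k)}_{rj}-u^{*(k)}_{rj}]\to0$ as $r\to\infty$. Note that

$$D^{(k)}_{rj}=x_{rj}+u^{(k)}_{rj}-u^{(k)}_{r-1,j}.$$

Define $W_r^*$ by replacing $u$ with $u^*$. By (14), $W^*_r$ is square integrable and $\mathbb E|W_r-W_r^*|^2\to0$. Conditional independence also gives

$$\mathbb E_{\mathcal X}W_r^*=(x_{rj}x_{r-h,j})_{j,h}. \tag{16}$$

By the ergodic theorem, $\bar W\to\mathbb EW_r^*$ and $\hat\Omega\to\Omega$ in probability, where

$$\Omega=\mathbb E\big(W_r^*W_r^{*\top}+W_r^*W_{r-1}^{*\top}+W_{r-1}^*W_r^{*\top}\big).$$

*Part (ii).* By (16), $\mathbb EW^*_r\ne0$. The largest eigenvalue of $\hat\Omega_+$ is $O_p(1)$, so the statistic diverges.

*Part (i).* For $h\ge1$, $D^{(2)}_{r-h,j}$ is $\mathcal F_{r-1}$ measurable, and $x_{rj}+u^{(1)}_{rj}$ has mean zero given $\mathcal F_{r-1}$. Further, $u^{(1)}_{r-1,j}$ has mean zero given $\mathcal F_{r-2}$, $X_{r-1}$, and $(S_{r-1,2},\eta_{r-1,2})$. These also determine $D^{(2)}_{r-h,j}$. Hence $\mathbb E(W_r\mid\mathcal F_{r-2})=0$, and the same holds for $W^*_r$.

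The differences $W_r-W_r^*$ are thus uncorrelated beyond lag one. It follows that $n^{-1/2}\sum_r(W_r-W_r^*)\to0$ in mean square.

Put $V_r=\mathbb E(W^*_{r+1}\mid\mathcal F_r)$. Then $W_r^*-V_{r-1}+V_r$ is a stationary, ergodic, square integrable martingale difference sequence. Such sequences obey the central limit theorem (Billingsley, 1961), and the $V_r$ terms telescope. Therefore $\sqrt n\,\bar W\to N(0,\Omega)$.

Finally, conditioning cannot increase a covariance matrix. By (16), $\Omega$ dominates the long run covariance of $(x_{rj}x_{r-h,j})_{j,h}$. That matrix is block diagonal, with $Q$ blocks equal to $(f_{jk}^2)_{j,k\le J}$. It is positive definite by the Schur product theorem. So $\Omega$ is nonsingular and $\hat\Omega_+\to\Omega$, which gives the chi-squared limit. ∎
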